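# A Quasi-Polynomial Time Approximation Scheme for All-or-Nothing Assignment, and a PTAS for MAXSPACE

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *all-or-nothing assignment problem* (AAP) there are $m$ bins with given capacities and $n$ groups of items. Group $i$ has $k_i$ items of a common size. It pays its profit only if all of them are packed, in $k_i$ different bins. On identical bins this is the advertisement placement problem, for which the best known ratio is $2+\varepsilon$.

Our main result is a deterministic *quasi-polynomial time approximation scheme* (QPTAS) for AAP. It uses no resource augmentation and makes no assumption on the capacities, sizes, cardinalities or profits. Hence AAP is not APX-hard unless NP has quasi-polynomial time algorithms.

For identical bins and profits within a constant factor of the group volumes, we give a *polynomial time approximation scheme* (PTAS). This covers the MAXSPACE problem with any number of slots. Finally, we show that with arbitrary capacities, allowing two item sizes in a group makes the problem APX-hard.

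## 1 Introduction

An advertiser typically orders a number of airings of one ad, each in a different commercial break, and pays only if the whole order is delivered. The broadcaster has breaks of various lengths, and must decide which orders to accept and where to air them. Adany et al. [1] modeled such decisions by all-or-nothing variants of the *generalized assignment problem* (GAP). We study the variant in which the airings of an order are interchangeable.

Write $[k]=\{1,\dots,k\}$. An instance of AAP lists $m$ bins with capacities $c_1,\dots,c_m$, and $n$ groups. Group $i$ has $k_i\in[m]$ items, each of size $s_i>0$, and a profit $P_i\ge 0$. A packing of a set $X$ of groups assigns all their items to bins, so that no bin holds two items of one group or exceeds its capacity. The goal is to pack a set $X$ maximizing $P(X)=\sum_{i\in X}P_i$. Sizes, capacities and profits are rationals written in binary. The bins are listed explicitly, so the input length $|I|$ is at least $m$.

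When all $k_i=1$, AAP is the multiple knapsack problem. When the bins are identical, it is the *advertisement placement problem* [2, 11, 13]. If, in addition, $P_i$ equals the *volume* $s_ik_i$, it is MAXSPACE [2, 5, 6].

Approximation schemes for multiple knapsack can afford to give up the contents of a few bins. In AAP this may lose the entire profit, since every group may have an item in those bins. Rounding the capacities is equally unsafe. The tiny space left beside a large item may decide whether a valuable group of $m$ very small items can be packed. Such interactions can occur between many different scales of sizes.

### 1.1 Our Results

A $(1+\varepsilon)$-approximation returns profit at least $OPT/(1+\varepsilon)$. The table compares our results with earlier ones.

| Instances | Previous results | This paper |
|---|---|---|
| AAP, arbitrary capacities | PTAS for unit sizes, or for divisible sizes with $O(1)$ distinct cardinalities [1] | QPTAS |
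| Identical bins, arbitrary profits | $3+\varepsilon$ [11], then $2+\varepsilon$ [13] | QPTAS |
| MAXSPACE | $2+\varepsilon$ [13]; PTAS for fixed $m$ [5] | PTAS |

In Section 2 we give a $(1+\varepsilon)$-approximation for all AAP instances. For fixed $\varepsilon$ it runs in time $2^{\mathrm{polylog}(nm)}|I|^{O(1)}$, where the degree of the polylogarithm depends on $\varepsilon$. The input numbers need not be quasi-polynomially bounded. To our knowledge, no constant ratio was known for general instances with arbitrary capacities, even in quasi-polynomial time.

In Section 3 we give a PTAS for identical bins when the densities $P_i/(s_ik_i)$ are within a constant factor of each other. MAXSPACE is strongly NP-hard [2, 6], so it has no fully polynomial scheme unless P = NP. We do not obtain a PTAS for arbitrary profits; this remains open even for identical bins.

Appendix A shows that the QPTAS does not extend to groups with two item sizes, unless NP has quasi-polynomial time algorithms.

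**Technical Contribution.** We split the groups into well separated *bands* of sizes. Within a band, we round sizes and cardinalities to polylogarithmically many types without increasing the load of any bin.

The main difficulty is the interaction between bands. Each bin has a *route*: the bands that it receives before its remaining space suffices for all smaller items. Deleting a band frees bins, and the freed bins can take items away from other routes. We show that, after these moves, all routes are paths in a single graph of constant treewidth. A theorem of Dvořák and Sereni [9] then cuts the routes to constant length. Finally, a dynamic program fills each bin only when no combination of the relevant larger items can fit it tightly. This lets a state of polylogarithmic size determine which of the $m$ bins remain to be filled.

We use several known ideas: linear grouping [10], profit classes [4], shifting [3], and McNaughton's wrap-around rule [16]. Creating slack by deleting part of an optimal solution is familiar from unsplittable flow [14]. The counting of scales in Lemma 2.5 is a variant of a lemma of Goemans (see [18]). Section 3 follows the container approach to geometric knapsack (see, e.g., [12]) and uses the rows of Shmoys and Tardos [19].

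### 1.2 Related Work

The closest works are [1] and [13]. Adany et al. [1] introduced AAP as a special case of all-or-nothing GAP, where sizes may vary within a group and utilities depend on the bins. For that problem they obtained a constant ratio on identical bins when groups have at most $m/2$ items, and proved strong hardness for arbitrary capacities. Kulik et al. [15] studied the variant in which items of one group may share a bin. Chekuri and Khanna [4] gave a PTAS for multiple knapsack.

Advertisement placement originates in the work of Adler, Gibbons and Matias [2]. Dawande, Kumar and Sriskandarajah [6] gave a $4$-approximation for MAXSPACE. Freund and Naor [11] obtained $3+\varepsilon$ for arbitrary profits. Two decades later, Gálvez, Oliva and Verdugo [13] improved this to $2+\varepsilon$ and gave a PTAS under resource augmentation. Da Silva, Pedrosa and Schouery [5] gave a PTAS for MAXSPACE with a fixed number of slots, even with release dates and deadlines.

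Approximation schemes are known for related minimization problems on identical bins [7, 8]. They may increase the capacity or the number of bins, and AAP allows neither.

## 2 Approximation Scheme for AAP

Assume that $1/\varepsilon$ is an integer and $\varepsilon\le 1/10$. It suffices to obtain profit $(1-O(\varepsilon))OPT$. Let $L=\log_2(4nm)$. The notation $O_\varepsilon(\cdot)$ hides constants that depend only on $\varepsilon$.

Sections 2.1–2.4 establish the structure of a near-optimal solution. Section 2.5 gives the algorithm.

### 2.1 Rounding the Groups to Few Types

A *template* is a list of *types* $(s_t,k_t)$ with multiplicities $\mu_t$. It represents $\mu_t$ artificial groups of each type, called its *members*. A member of type $t$ has $k_t$ items of size $s_t$.

A template *covers* a set of groups if each group $i$ in the set can be matched to a distinct member whose type satisfies $s_t\ge s_i$ and $k_t\ge k_i$. A packing of a template gives a packing of any set that it covers.

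**Lemma 2.1** *Let $a_1,\dots,a_m\in\{0,\dots,\mu\}$ satisfy $\sum_j a_j\ge\mu k$. Then $\mu$ groups of $k$ items each can be assigned so that bin $j$ receives at most $a_j$ items, all from different groups.*

**Proof:** Write down $a_1$ copies of bin 1, then $a_2$ copies of bin 2, and so on. Deal the first $\mu k$ entries cyclically to the groups. ∎

**Lemma 2.2** *Let $X$ be a set of groups whose sizes are within a factor $R\ge2$ of each other, packed with load $\ell_j$ in bin $j$. There is a template such that:*

1. *it has $O_\varepsilon(L^2\log R)$ types and at most $|X|$ members, and its sizes occur in $X$;*
2. *it can be packed with load at most $\ell_j$ in every bin $j$;*
3. *it covers a subset of $X$ of profit $(1-O(\varepsilon))P(X)$.*

**Proof:** Drop the groups of profit at most $\varepsilon P(X)/n$. Partition the others into $O_\varepsilon(L\log R)$ classes, so that within a class the sizes differ by a factor at most $1+\varepsilon$ and the profits by a factor at most 2. It suffices to round each class $Y$ to $O_\varepsilon(L)$ types, within the loads of $Y$, while dropping $O(\varepsilon)|Y|$ groups.

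Let $a_j$ be the number of items of $Y$ in bin $j$. Call the bin *dense* if $a_j\ge\varepsilon^{-2}$, and *sparse* otherwise. Suppose group $i$ has $\lambda_i$ items in dense bins and $\kappa_i$ items in sparse bins. Divide $Y$ into at most $g=O_\varepsilon(L)$ subclasses: one with $\kappa_i=0$, and others in which the values $\kappa_i$ differ by a factor at most $1+\varepsilon$. If $|Y|<2g\varepsilon^{-4}$, give every group its own type and leave it in place. Assume from now on that $|Y|\ge 2g\varepsilon^{-4}$.

To *thin* a list $Z$ of at least $2\varepsilon^{-3}$ groups, form $1/\varepsilon$ consecutive blocks of $b=\lfloor\varepsilon|Z|\rfloor$ groups. Retain $b'=\lfloor(1-2\varepsilon)b\rfloor$ groups from each block except the first, and drop all other groups. Then $b'\ge\varepsilon^{-2}$, and the number of dropped groups is at most $3b+2/\varepsilon\le4\varepsilon|Z|$. We treat the dense and sparse bins independently, each time starting from the original packing.

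*Dense bins.* Sort $Y$ by nonincreasing $\lambda_i$ and thin it. Let $\hat\lambda$ be the largest $\lambda_i$ in block $l+1$. Block $l$ has $a_j^l\le b$ items in dense bin $j$, and at least $b\hat\lambda$ items in all dense bins together. Give the retained groups of block $l+1$ a total of $\lceil a_j^lb'/b\rceil\le b'$ places in dense bin $j$. By Lemma 2.1, each of these groups gets $\hat\lambda$ places in different bins.

Summed over the blocks, the number of places in bin $j$ is at most
$$(1-2\varepsilon)a_j+1/\varepsilon\le(1-\varepsilon)a_j .$$
Hence its load does not increase, even if every place holds an item of the largest size in $Y$.

*Sparse bins.* Drop the subclasses with fewer than $2\varepsilon^{-3}$ groups. This drops at most $\varepsilon|Y|$ groups. Sort each other subclass by nonincreasing size and thin it. Let $\hat\kappa$ be the largest $\kappa_i$ in the subclass, and let $\hat s$ be the largest size in its block $l+1$.

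Block $l$ has at least $b\hat\kappa/(1+\varepsilon)\ge b'\hat\kappa$ items in sparse bins, and fewer than $\varepsilon^{-2}\le b'$ in any one of them. All these items have size at least $\hat s$. By Lemma 2.1, each retained group of block $l+1$ can take the places of $\hat\kappa$ of them, in different bins.

For each group retained in both steps, create a member of type $(\hat s,\hat\lambda+\hat\kappa)$ and put its items in the places just found. This member covers the group. There are at most $g\varepsilon^{-2}$ types, and at most $9\varepsilon|Y|$ groups were dropped. ∎

### 2.2 Bands and Routes

The *level* of group $i$ is $\lfloor\log_{2n}s_i\rfloor$. Choose a residue modulo $1/\varepsilon$, and discard all groups whose level has this residue. For some residue the optimum decreases by at most $\varepsilon\,OPT$, and the algorithm tries them all.

The groups between two consecutive discarded levels form a *band*. Let $W_1,\dots,W_Q$ be the nonempty bands in decreasing order of size. Let $\underline s_q$ and $\overline s_q$ be the smallest and largest sizes in $W_q$. Then $\overline s_q/\underline s_q\le(2n)^{1/\varepsilon}$ and $\overline s_{q+1}\le\underline s_q/(2n)$. For $0\le q\le Q$ define
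$$\Lambda_q=\sum_{p>q}|W_p|\,\overline s_p .$$
Thus $\Lambda_Q=0$, and for $1\le q\le Q$,
$$\Lambda_q\le\underline s_q\qquad\text{and}\qquad\Lambda_q\le\Lambda_{q-1}/2. \tag{1}$$

Let $d=O_\varepsilon(L^3)$ be the bound of Lemma 2.2 for $R=(2n)^{1/\varepsilon}$. A *template for band $q$* has at most $d$ types and at most $|W_q|$ members, and its sizes occur in $W_q$. Its *value* is the largest profit of a subset of $W_q$ that it covers. The value can be computed by weighted bipartite matching.

A *banded solution* consists of a template $T_q$ for each band $q$ and a packing of all their members. Its value is the sum of the values of the templates. Applying Lemma 2.2 to each band of an optimal packing gives a banded solution of value $(1-O(\varepsilon))OPT$.

Given a banded solution, let $\ell_{jq}$ be the load of band $q$ in bin $j$, and let
$$r_j(q)=c_j-\sum_{p\le q}\ell_{jp}.$$
Bin $j$ is *open after $q$* if $r_j(q)\ge\Lambda_q$. Such a bin has room for one item of every member in all later bands. Whichever of these items it receives, it respects its capacity and is open after every later band.

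The *opening time* $\tau_j\in\{0,\dots,Q\}$ is the least $q$ such that bin $j$ is open after $q$. The *route* of bin $j$ is the increasing sequence of bands $p\le\tau_j$ with $\ell_{jp}>0$. Finally, let
$$A_q=\{p\le q:\ p\text{ lies on the route of some bin }j\text{ with }\tau_j>q\}.$$

### 2.3 Shortening the Routes

We use the following result.

**Theorem 2.3** (Dvořák and Sereni [9, Theorem 28]) *For all positive integers $t,a$ there is an integer $r$ with the following property. Every graph of treewidth at most $t$ has a random vertex set that contains each vertex with probability at most $1/a$, and whose removal always leaves a graph of treedepth at most $r$.*

Recall that a graph of treedepth at most $r$ has no path on $2^r$ vertices.

**Lemma 2.4** *There is a constant $D=D(\varepsilon)$ such that every banded solution can be changed, losing at most a $4\varepsilon$ fraction of its value, into one in which every route has at most $D$ bands and $|A_q|\le L^{O_\varepsilon(1)}$ for all $q$.*

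The rest of this subsection proves the lemma.

**Hops.** A bin $j$ with nonempty route $p_1<\dots<p_l$ has *inner hops* $(p_1,p_2),\dots,(p_{l-1},p_l)$ and a *final hop* $(p_l,\tau_j+1)$. Hops always refer to the given solution, and hops of different bins are counted separately. A hop $(p,p')$ *passes over* $x$ if $p<x<p'$. In that case its bin has no item of band $x$, and no other hop of that bin passes over $x$.

Order the hops starting at $p$ by nonincreasing endpoint. The *rank* of a hop is its position in this order, a number in $[m]$. Let $N_p(x)$ be the number of hops that start at $p$ and pass over $x$. This is nonincreasing in $x$ for $x>p$, and
$$\text{if a hop of rank }\kappa\text{ starts at }p\text{ and passes over }x,\text{ then }N_p(x)\ge\kappa. \tag{2}$$

Choose constants $h\le h'$, depending only on $\varepsilon$, such that
$$\Pr[\mathrm{Bin}(h,\varepsilon)<4]\le\varepsilon,\qquad \Pr[\mathrm{Bin}(h',\varepsilon)<4h]\le\varepsilon .$$
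Let $\theta_x$ and $\theta'_x$ be the $h$-th and $h'$-th largest entries of $N_1(x),\dots,N_Q(x)$, padded with zeros. Thus $\theta'_x\le\theta_x$.

A hop $(p,p')$ of rank $\kappa$ is *strong* if $\kappa>2\theta_p$. It is *persistent* if it is a strong inner hop and also $\kappa>\theta'_{p'}$. We will eliminate all inner hops that are not persistent.

**Claim 2.1** *For any $q$ and $\kappa\ge1$, the strong hops $(p,p')$ with $p\le q<p'$ and rank in $[\kappa,2\kappa)$ have at most $h$ different starting points.*

**Proof:** Suppose they start at $p_1<\dots<p_{h+1}$. Those starting at $p_1,\dots,p_h$ pass over $p_{h+1}$, so $\theta_{p_{h+1}}\ge\kappa$ by (2). Every strong hop starting at $p_{h+1}$ then has rank greater than $2\kappa$, a contradiction. ∎

**Claim 2.2** *The graph $\Gamma$ on $[Q]$ whose edges are the persistent hops has treewidth less than $3h'$.*

**Proof:** Let $\prec$ order the bands by nondecreasing $\theta'$, with ties broken arbitrarily. Define a graph $H$ on $[Q]$ in which $x<y$ are adjacent if every $z$ with $x<z<y$ satisfies $z\succ x$ and $z\succ y$. Two edges $xy$ and $x'y'$ with $x<x'<y<y'$ would imply both $x'\succ y$ and $y\succ x'$. So $H$ is outerplanar, and it has a tree decomposition with bags of size at most 3.

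For each $p$ let
$$U_p=\{p\}\cup\{x>p:\ N_p(x)>\max(\theta'_p,\theta'_x)\}.$$
Fewer than $h'$ bands $p$ satisfy $N_p(x)>\theta'_x$. Hence each $x$ lies in at most $h'$ of these sets. We next show:

(∗) If $y>p$, $\kappa>\max(\theta'_p,\theta'_y)$, and $N_p(x)\ge\kappa$ for all $p<x<y$, then $y$ has a neighbor $x\in U_p$ in $H$ with $x<y$.

If some $x\in\{p,\dots,y-1\}$ satisfies $x\prec y$, take the largest such index $x$. Otherwise, take the $\prec$-least element $x$ of $\{p,\dots,y-1\}$. In both cases $x$ is adjacent to $y$ in $H$. Also $\theta'_x\le\theta'_y$ in the first case, and $\theta'_x\le\theta'_p$ in the second. So either $x=p$ or $N_p(x)\ge\kappa>\max(\theta'_p,\theta'_x)$, which proves (∗).

Applying (∗) to each $y\in U_p\setminus\{p\}$ with $\kappa=N_p(y)$ shows that $U_p$ is connected in $H$. By (2), we can also apply (∗) to a persistent hop $(p,y)$ and its rank. This shows that an edge of $H$ joins $U_p$ to $y\in U_y$.

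Now replace each vertex $x$ in the bags of $H$ by all $p$ with $x\in U_p$. The bags containing $p$ form a subtree, and the ends of each persistent hop share a bag. This is a tree decomposition of $\Gamma$ with bags of size at most $3h'$. ∎

**Deleting bands.** Put each band into a set $X_1$ independently with probability $\varepsilon$. A bin is *spare for $x$* if one of its hops starts in $X_1$ and passes over $x$. The number of such bins is $\nu_x=\sum_{p\in X_1}N_p(x)$.

By the choice of $h$ and $h'$, each of the inequalities $\nu_x\ge4\theta_x$ and $\nu_x\ge4h\theta'_x$ fails with probability at most $\varepsilon$. So each band belongs with probability at most $2\varepsilon$ to
$$X_2=\{x:\ \nu_x<2\theta_x+2h\theta'_x\}.$$
By Claim 2.2 and Theorem 2.3, there is a random set $X_3$, containing each band with probability at most $\varepsilon$, such that every path in $\Gamma-X_3$ has at most $D=D(\varepsilon)$ vertices.

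Fix an outcome in which the bands of $X=X_1\cup X_2\cup X_3$ carry at most a $4\varepsilon$ fraction of the value. Replace their templates by empty ones.

**Moving items.** Let $x\notin X$. *Mark* a bin for $x$ if it has either of the following:

- a hop that starts at $x$ and is not strong;
- a strong inner hop that ends at $x$ and is not persistent.

There are at most $2\theta_x$ hops of the first kind. Those of the second kind have rank at most $\theta'_x$. By Claim 2.1 with $q=x-1$, at most $h2^e$ of them have rank in $[2^e,2^{e+1})$, so there are at most $2h\theta'_x$ in total.

Since $x\notin X_2$, we can match the marked bins to distinct spare bins. Move all band-$x$ items of each marked bin to its spare bin. A spare bin had no items of band $x$, so no member gets two items in one bin. Do this for every $x\notin X$.

**Proof of Lemma 2.4:** Fix a bin $j$. Let $p^*$ be the first band on its old route that lies in $X$ or for which $j$ is marked.

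If there is no such band, then $j$ is never spare and its loads up to band $\tau_j$ are unchanged. It is feasible and keeps its route and opening time.

Otherwise, $j$ is spare only for bands after $p^*$. Its loads before $p^*$ are unchanged, and its load in band $p^*$ drops from at least $\underline s_{p^*}$ to zero. By (1), it is now open after $p^*$, and is therefore feasible. Its new opening time is $p^*$, and its new route is the part of its old route before $p^*$.

In both cases the new route avoids $X$, and $j$ is not marked for any band on it. So every hop of $j$ that starts on the new route is strong, and the hops between consecutive bands of the new route are persistent. The new route is thus a path in $\Gamma-X_3$, and it has at most $D$ bands.

It remains to bound the new sets $A_q$. Let $S_q$ be the set of starting points of strong hops $(p,p')$ with $p\le q<p'$. Claim 2.1 gives $|S_q|\le hL$. Consider a bin whose new opening time exceeds $q$. Its old opening time also exceeds $q$, and its old and new routes agree up to band $q$. So the last band $p\le q$ on its new route, if there is one, lies in $S_q$. Moreover, the predecessor of any band $x$ on a new route lies in $S_{x-1}$. Following routes backwards gives $|A_q|\le\sum_{e=1}^{D}(hL)^e$. ∎

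### 2.4 Pending Bins

The algorithm will scan the bands in order. It cannot store an arbitrary set of bins still to be filled, since all capacities may be different. We therefore define this set from the templates.

A *pattern* for a template is an integer vector $(a_t)$ with $0\le a_t\le\mu_t$. Its *load* is $\sum_ta_ts_t$. Given a set $A$ of bands and their templates, let $\mathrm{Pend}_q(A)$ be the set of bins $j$ for which some choice of patterns for these templates has total load $y$ with
$$0\le c_j-y<\Lambda_q. \tag{3}$$

Fix a banded solution as in Lemma 2.4. Let $\Pi_q=\mathrm{Pend}_q(A_q)$, and call its bins *pending*. The *support* of bin $j$ consists of its route and, if $\tau_j\ge1$, the band $\tau_j$. Let $Z_q$ be the set of bands $p\le q$ that lie in the support of some bin of $\Pi_q$.

A pending bin may in fact have opened much earlier, because the patterns in (3) need not be the ones it uses. The next lemma shows that, even so, the pending bins involve few of the bands scanned so far.

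**Lemma 2.5** *The following hold.*

1. *If $\tau_j>q$ then $j\in\Pi_q$. In particular, $A_q\subseteq Z_q$.*
2. *For $q\ge1$, we have $\Pi_q\subseteq\Pi_{q-1}$ and $Z_q\subseteq Z_{q-1}\cup\{q\}$. Also $\Pi_Q=Z_Q=\emptyset$.*
3. *For all $q$, $|Z_q|\le z$, where $z=L^{O_\varepsilon(1)}$.*

**Proof:** For part 1, use the actual patterns of bin $j$ in (3). Then $c_j-y=r_j(q)\in[0,\Lambda_q)$.

For part 2, note that $A_q\subseteq A_{q-1}\cup\{q\}$. Take patterns witnessing $j\in\Pi_q$ and omit the pattern of band $q$, whose load is at most $\Lambda_{q-1}-\Lambda_q$. Completed with zero patterns, they witness $j\in\Pi_{q-1}$. The inclusion for $Z_q$ follows. The last assertion holds because $\Lambda_Q=0$.

For part 3, fix $q$ and a set $F$ of at most $D$ bands. The templates of $A_q\cup F$ have at most $g=d(|A_q|+D)$ types. Call a band $p<q$ a *successor of $F$* if some integer combination of the sizes of these types, with coefficients in $[-n,n]$, lies in the interval $(\Lambda_p/2,\Lambda_{p-1})$.

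We first bound the number of successors. Take every third successor in increasing order, and let $y_1,\dots,y_l$ be the corresponding combinations. By (1), $0<y_{e+1}<y_e/2$, so their $2^l$ subset sums are distinct. Each subset sum is a combination with coefficients of absolute value at most $ln\le n^2$. Thus $2^l\le(2n^2+1)^g$, and $F$ has at most $M=O(gL)$ successors.

Now let $j\in\Pi_q$, with $y$ as in (3), and let $p<q$ lie in its support. Let $F$ be the part of the support before $p$. Since $p\le\tau_j$, we have $r_j(p-1)<\Lambda_{p-1}$. We also have $r_j(p-1)\ge\Lambda_p$: this follows from (1) if $p$ is on the route, and from the definition of $\tau_j$ if $p=\tau_j$. Therefore
$$y-\sum_{p'\in F}\ell_{jp'}\;=\;r_j(p-1)-(c_j-y)\;\in\;(\Lambda_p-\Lambda_q,\ \Lambda_{p-1})\;\subseteq\;(\Lambda_p/2,\ \Lambda_{p-1}).$$
The left side is a combination of the permitted form, so $p$ is a successor of $F$. Supports have at most $D+1$ bands, and hence $|Z_q|\le1+\sum_{e=1}^{D+1}M^e$. ∎

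### 2.5 The Dynamic Program

Given templates $T_1,\dots,T_Q$, a *plan* for bin $j$ consists of a number $\tau\in\{0,\dots,Q\}$ and patterns $a^1,\dots,a^\tau$ of total load at most $c_j-\Lambda_\tau$. Its support consists of the bands with nonzero patterns, together with $\tau$ if $\tau\ge1$. Its *contribution* to band $p$ is the vector $(a^p,0)$ if $p<\tau$, the vector $(a^p,1)$ if $p=\tau$, and zero if $p>\tau$.

Suppose every bin has a plan. Let $(b^q,u_q)$ be the total contribution to band $q$, and let $o_q$ be the number of plans with $\tau\le q$. Consider the conditions
$$b^q_t+\mu_t\,o_{q-1}\ \ge\ \mu_tk_t\qquad\text{for every }q\text{ and every type }t\text{ of }T_q. \tag{4}$$
If they hold, give each bin the full pattern $(\mu_t)$ in every band after its $\tau$. This respects the capacities, and Lemma 2.1 then packs all members. Conversely, the opening times and patterns of a banded solution are plans that satisfy (4).

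**States.** A state at stage $q$ consists of:

- sets $A\subseteq Z\subseteq[q]$ with $|Z|\le z$;
- a template $T_p$ for each $p\in Z$;
- for each $p\in Z$, a vector $e_p$ with entries in $\{0,\dots,nm\}$, the contribution still owed to band $p$;
- a number $o\in\{0,\dots,m\}$.

The pending set of the state is $\Pi=\mathrm{Pend}_q(A)$. The initial state, at stage 0, has $A=Z=\emptyset$ and $o=m-|\Pi|$. The bins outside its pending set are exactly those with $c_j\ge\Lambda_0$, and they receive the plan $\tau=0$.

**Transitions.** A transition from a state at stage $q-1$ to a primed state at stage $q$ chooses a template $T_q$ and a vector $e_q=(b,u)$ with entries in $\{0,\dots,nm\}$. Its weight is the value of $T_q$. It must satisfy three conditions.

1. We have $b_t+\mu_to\ge\mu_tk_t$ for every type $t$ of $T_q$, and $o'=o+u$.
2. We have $Z'\subseteq Z\cup\{q\}$, the bands of $Z'$ keep their templates, and $\Pi'\subseteq\Pi$.
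3. The bins of $\Pi\setminus\Pi'$ have plans supported in $Z\cup\{q\}$ whose total contribution to each $p\in Z\cup\{q\}$ is $e_p-e'_p$. Here $e'_p=0$ for $p\notin Z'$.

The algorithm finds a path of maximum weight from the initial state to a state at stage $Q$ with $Z=\emptyset$. Call such paths *complete*.

**Lemma 2.6** *Every complete path gives a banded solution whose value is the weight of the path. Every banded solution as in Lemma 2.4 gives a complete path whose weight is its value.*

**Proof:** Along a complete path the pending sets decrease to the empty set, so every bin receives exactly one plan. A band that leaves $Z$ never returns. By condition 3, the total contribution to band $q$ is therefore exactly the vector $(b,u)$ chosen at stage $q$. It follows that $o=o_q$ at stage $q$, and condition 1 gives (4).

Conversely, take a solution as in Lemma 2.4, with its own plans. At stage $q$ use $A_q$, $Z_q$, their templates, and $o_q$. Let $e_p$ be the total contribution of the bins of $\Pi_q$ to band $p$. In the transition to stage $q$ choose $(b^q,u_q)$.

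Condition 1 follows from (4), and condition 2 from Lemma 2.5. By part 1 of that lemma, every bin contributing to band $q$ lies in $\Pi_{q-1}$. For the same reason, every $j\in\Pi_{q-1}\setminus\Pi_q$ has $\tau_j\le q$, so its support lies in $Z_{q-1}\cup\{q\}$. Finally, the bins of $\Pi_q$ contribute nothing to the bands in $[q]\setminus Z_q$. These three facts give condition 3. ∎

There are $(2nm)^{O(zd)}$ states and candidate transitions. Pending sets are computed by enumerating patterns. To test condition 3, scan the bins of $\Pi\setminus\Pi'$, enumerate their plans, and maintain the set of attainable total contributions. The total time is $(2nm)^{O(zd)}|I|^{O(1)}$.

The algorithm packs the templates of the best path and replaces their members by the groups matched to them. By Section 2.2 and Lemmas 2.4 and 2.6, the profit is $(1-O(\varepsilon))OPT$. Randomness was used only in the analysis. Rescaling $\varepsilon$ gives our main theorem.

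**Theorem 2.7** *For every fixed $\varepsilon>0$, AAP has a deterministic $(1+\varepsilon)$-approximation algorithm with running time $2^{(\log_2(4nm))^{O_\varepsilon(1)}}|I|^{O(1)}$.*

## 3 A PTAS for Identical Bins and Bounded Densities

**Theorem 3.1** *For every fixed $\rho\ge1$, AAP has a PTAS on instances with identical bins whose densities $P_i/(s_ik_i)$ are within a factor $\rho$ of each other. In particular, MAXSPACE has a PTAS.*

Scale the instance so that the capacities are 1 and $v_i\le P_i\le\rho v_i$, where $v_i=s_ik_i$. We show that a near-optimal packing fits into a constant number of containers, and then enumerate them. As before, $1/\varepsilon\ge10$ is an integer.

### 3.1 Layouts

A *layout* partitions the bins into *bundles*. A bundle $\beta$ has $w_\beta$ bins, a list of *shelves* with given heights, and a *free area* with a threshold $\sigma_\beta\ge0$. We require that
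$$f_\beta=1-\sigma_\beta-(\text{total height of the shelves of }\beta)\ \ge\ 0.$$
The *complexity* of a layout is its total number of shelves and free areas.

An *option* for group $i$ assigns each of its items either to a shelf of height at least $s_i$ or to a free area of threshold at least $s_i$. It may put at most $w_\beta$ items in bundle $\beta$. A choice of options for a set of groups is *admissible* if, in every bundle $\beta$, each shelf receives at most $w_\beta$ items and the free area receives total size at most $w_\beta f_\beta$.

**Lemma 3.2** *An admissible choice can be converted in polynomial time into a packing of the same groups.*

**Proof:** Fix a bundle $\beta$. Sort the items of its free area by nonincreasing size and cut them into rows of $w_\beta$ items. The largest item in each row after the first is at most the average of the preceding row. So the row maxima sum to at most $\sigma_\beta+f_\beta$.

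Form a bipartite multigraph with the groups on one side, the shelves and rows on the other, and one edge per item. Its maximum degree is at most $w_\beta$. By König's edge coloring theorem, its edges can be partitioned in polynomial time into $w_\beta$ matchings. Each matching fits in one bin. ∎

### 3.2 Existence of a Small Layout

**Lemma 3.3** *Some layout of complexity at most $C=C(\varepsilon,\rho)$ has an admissible choice of profit $(1-O(\varepsilon))OPT$.*

**Proof:** Take an optimal packing, and let $V>0$ be its total volume. Then $V\le m$ and $V\le OPT$.

Fix constants $\varepsilon=\delta_0>\delta_1>\dots>\delta_{1/\varepsilon}$, each sufficiently small in terms of its predecessor, $\varepsilon$ and $\rho$. For some consecutive pair $\delta>\delta'$, the packed groups with $v_i/V\in(\delta',\delta]$ or $s_i\in(\delta',\delta]$ have profit at most $2\varepsilon\,OPT$. Drop them. The remaining groups are of three kinds.

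- *Major* groups have $v_i>\delta V$. There are at most $1/\delta$ of them.
- *Tall* groups have $v_i\le\delta'V$ and $s_i>\delta$. Each has at most $\kappa=\delta'V/\delta\le m/2$ items.
- *Thin* groups have $v_i\le\delta'V$ and $s_i\le\delta'$.

Call a loss *negligible* if it is at most $\delta'V$ times a constant depending only on $\varepsilon,\rho,\delta$. We choose $\delta'$ so that all the negligible losses below sum to at most $\varepsilon V$.

**1. Packings of small volume.** Suppose $V\le m/4$. Fewer than $m/2$ bins contain an item larger than $1/2$. Form a bundle from $\lceil m/2\rceil$ of the other bins, with no shelves and threshold $1/2$. Its free area can hold volume $V$. Assign to it the items already in these bins, and all items of every group with $s_i\le1/2$ and $k_i\le m/2$.

Set these bins and items aside until Step 4. Each tall group is set aside either entirely or not at all. A thin group that still has items has $k_i>m/2$, and hence $s_i\le2\delta'V/m$.

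If $V>m/4$, we skip this step. In both cases, every remaining thin item has size at most $\sigma=4\delta'V/m$.

**2. Tall groups.** Sort the tall groups by nonincreasing size. Cut the list into blocks, closing a block as soon as it has at least $b=\varepsilon V/\rho$ items. There are at most $1+\rho/(\varepsilon\delta)$ blocks, each with at most $b+\kappa$ items.

Remove all tall items. For each block $l$ except the last, leave in place of each of its items a slot whose height is the largest size in block $l+1$. Drop the first block, which costs at most $\varepsilon V+\rho\kappa$.

Insert the groups of block $l+1$ one at a time into the slots left by block $l$. A bin has at most $1/\delta$ slots. So, as long as $\kappa/\delta$ of these slots are free, they lie in at least $\kappa$ bins and the next group fits. The groups left over have at most $\kappa+\kappa/\delta$ items, and dropping them is a negligible loss.

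Put two bins in the same *class* if they have the same major groups and the same multiset of slot heights. The number of classes is bounded in terms of $\varepsilon,\rho,\delta$. We will split each class into bundles, each of which inherits one shelf per major group and per slot of the class. These shelves accommodate the major and tall items in their current bins, however the class is split.

**3. Thin groups.** Fix a class of $w$ bins, and let $r$ be 1 minus the total height of its inherited shelves. The thin items in each of its bins have total size at most $r$. We split the class into bundles and assign these items, possibly at random. Each group will have at most $w_\beta$ items in each bundle $\beta$. The expected use of every new shelf and free area will be at most $1/(1-6\varepsilon)$ times its capacity.

If $r\ge\sigma/\varepsilon$, use one bundle with threshold $\sigma$ and put all thin items in its free area. Its capacity is at least $(1-\varepsilon)rw$, as required.

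Suppose $r<\sigma/\varepsilon$. Let $K\ge2$ be the number of multisets of at most $1/\varepsilon$ elements of $[\varepsilon^{-2}]$, and let $\gamma=\varepsilon/K$. Drop every thin group with more than $\gamma w$ items in the class. The sizes $s_i$ of these groups sum to at most $r/\gamma$. Their profit is therefore at most $\rho mr/\gamma\le4\rho\delta'V/(\varepsilon\gamma)$, which is negligible. If no thin items remain in the class, use one bundle with threshold zero. Otherwise $\gamma w\ge1$.

Call a remaining thin item *large* if its size exceeds $\varepsilon r$, and *small* otherwise. Sort the large items by nonincreasing size and cut them into chunks of $\lceil\varepsilon w\rceil$ items. There are at most $\varepsilon^{-2}$ chunks. A *place for chunk $l$* has the height of the largest item in that chunk. Build a collection of auxiliary bins as follows.

- In the $w$ bins of the class, replace each item of chunk $l$ by a place for chunk $l+1$. Items of the last chunk are simply removed.
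- If there are large items, add $\lceil\varepsilon w\rceil$ bins, each with one place for chunk 1.
- Add $\lceil2\varepsilon w\rceil$ bins with no places.

Since $w\ge2/\varepsilon$, there are at most $(1+4\varepsilon)w$ auxiliary bins. Every large item can be given its own place.

Define the *room* of an auxiliary bin as $(1-\varepsilon)r$ minus the total height of its places, or zero if this is negative. The room of an original bin falls short of the total size of its small items by at most $\varepsilon r$. Each of the last $\lceil2\varepsilon w\rceil$ bins has room at least $r/2$. So the total room is at least the total size of the small items.

The auxiliary bins have at most $K$ different multisets of places. If a multiset occurs $w'$ times, create a bundle of $\lceil(1-6\varepsilon)w'+\gamma w\rceil$ real bins, with one new shelf per place. Its threshold is $\varepsilon r$ if the room is positive, and zero otherwise. These bundles use at most
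$$(1-6\varepsilon)(1+4\varepsilon)w+2K\gamma w\le w$$
bins. Add the unused bins of the class to any one of them.

Send each large item to the shelf that corresponds to its place. Send each small item to the free area of a random bundle, with probability proportional to the total room of that bundle's auxiliary bins. The expected uses are as required. Every bundle has at least $\gamma w$ bins, so no group has too many items in a bundle.

**4. Rounding.** We now have a layout whose complexity $C$ is bounded in terms of $\varepsilon,\rho,\delta$. Fix the options of the major and tall groups. Consider the linear program with one nonnegative variable for each surviving thin group and each of its options. The variables of a group sum to at most 1, and there are $C$ constraints for the remaining capacities.

Selecting each thin group with probability $1-6\varepsilon$, and assigning its items as in Steps 1 and 3, defines a feasible fractional solution. So the optimum of the program is at least $1-6\varepsilon$ times the profit of these groups. In a basic optimal solution at most $C$ groups are fractional. Dropping them costs at most $C\rho\delta'V$, which is negligible.

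The total loss is $O(\varepsilon)OPT$. Since $\delta$ is one of $1/\varepsilon$ fixed constants, $C$ is bounded in terms of $\varepsilon$ and $\rho$. ∎

**Proof of Theorem 3.1:** Rounding every height and threshold down to an item size, or to zero, preserves admissibility. So it suffices to enumerate $(2nm)^{O(C)}$ layouts. In each of them a group has at most $(m+1)^C$ options, since only the number of items sent to each shelf or free area matters.

Finding the best admissible choice is a multiple-choice knapsack problem with $C$ packing constraints. This problem has a PTAS for every constant $C$ [17]. Take the best choice found over all layouts and apply Lemma 3.2. By Lemma 3.3, its profit is $(1-O(\varepsilon))OPT$. ∎

## A Hardness for Two Sizes per Group

Section 2 relies on each group belonging to a single band. With two sizes, a group can connect any two bands. The following reduction forces the positions of items by rapidly decreasing capacities, an idea taken from [1, Theorem A.5].

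**Theorem A.1** *With arbitrary capacities, the extension of AAP in which a group may contain items of two different sizes is APX-hard.*

**Proof:** We reduce from GAP, which is APX-hard [4]. Number its items $1,\dots,a$ and its bins $a+1,\dots,a+b$. Item $u$ has positive integer size $s_{uv}$ and profit $p_{uv}$ in bin $v$, whose capacity is an integer $C_v$. Put $C_u=1$ for $u\le a$. Let $U$ be the largest size or capacity, and let $K=2abU$.

For each $x\in[a+b]$, create a bin of capacity $(C_x+\tfrac12)K^{-x}$. For each item $u$ and bin $v$ of the GAP instance, create a group of profit $p_{uv}$. It has $u$ items of size $K^{-u}$ and $v-u$ items of size $s_{uv}K^{-v}$.

An item of size at least $K^{-x}$ fits in no bin after bin $x$. So the first $u$ items of group $(u,v)$ must occupy bins $1,\dots,u$, and its other items must occupy bins $u+1,\dots,v$.

Measure the load of bin $x$ in units of $K^{-x}$. A group with $u=x$ contributes 1, and a group with $v=x$ contributes $s_{ux}$. All other groups together contribute at most $abU/K=1/2$. By integrality, a set of groups can be packed exactly when it uses each GAP item at most once and respects every GAP capacity. The two instances therefore have the same feasible solutions with the same profits. All numbers have polynomial bit length. ∎
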